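# Keep a Spare Run: Per-Instance Privacy is the Price of Exact Unlearning in DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact unlearning requires the model published after a deletion to have precisely the distribution that retraining would give. Models trained with DP-SGD depend only weakly on many of their datapoints. Yet existing ways to exploit this either settle for approximate unlearning, or retrain with probability at least the total variation distance between the old and new distributions. Is this cost necessary? We show that it is not, if one stores spare training runs. For a request with an $(\epsilon,\delta)$ per-instance guarantee, $O(e^\epsilon\log(1/\delta))$ stored runs give exact unlearning with retraining probability $O(\delta)$. This is optimal for every instance up to the logarithm and constants, and two runs suffice when $\epsilon\le0.45$. The method needs no convexity and never estimates the guarantee. For streams of random requests, the amortized retraining rate is the per-instance KL divergence up to logarithms, whereas total variation scales as its square root. Finally, for convex learning with excess risk $\alpha\ge n^{-1/2}$, we prove that deleting half of the $n$ datapoints in random order takes $\Theta(1+\min(d,n)/(\alpha^2n))$ models in dimension $d$. The lower bound holds for every learning algorithm.

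## 1 Introduction

DP-SGD [1] limits the influence of each datapoint by clipping gradients and adding Gaussian noise. Thudi et al. [18] showed that its *per-instance* privacy loss, the divergence between training with and without a given point of a given dataset, is often far below the worst-case bound. They proposed using this for unlearning, by keeping the current model whenever its divergence from retraining is small. That procedure is approximate. It is also not known to be cheaper than retraining, because estimating the divergence takes several training runs.

Exact unlearning faces a further obstacle. Let $P$ and $Q$ be the laws of a training run before and after a deletion. Any procedure that turns a sample of $P$ into a sample of $Q$ must change it with probability at least $\mathrm{TV}(P,Q)$. The theory of exact unlearning for gradient methods is built on this quantity [19, 20].

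However, changing the published run does not require training a new one. Suppose we hold two independent runs from $P$, and that $r=dQ/dP$ lies in $[1/2,3/2]$. Publish the first run $\omega$ with probability $r(\omega)-1/2$, and otherwise publish the second. The result has density $(r-1/2)+1/2=r$ with respect to $P$, so it is an exact sample of $Q$.

For DP-SGD the ratio $r$ is unbounded and its distribution is unknown. But it is a martingale over the training steps. We stop this martingale exactly on the boundary of a prescribed interval, and resume training only if that boundary is reached. The procedure is always exact, and per-instance privacy determines only its cost. This leads to three results.

1. **One request.** With $N$ stored runs, the retraining probability is governed by the per-instance privacy profile at $\epsilon\approx\ln N$, from above and below (Theorem 3.3).
2. **Many requests.** With logarithmically many stored runs, the cost of any stream is at most its *quadratic variation* in Hellinger distance, up to logarithms (Theorem 3.4). For random requests this gives the expected per-instance KL divergence per request. We give efficient implementations for mini-batch and full-batch DP-SGD (Theorem 3.5).
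3. **Optimality over all learners.** For convex losses and random deletions, we determine the number of models needed up to a constant (Theorem 4.1). At accuracy $n^{-1/2}$ and $d\le n$, deleting half the data takes $\Theta(d)$ trainings, where total variation methods give about $\sqrt{dn}$.

As in [18], the guarantee concerns the distribution of each published output. We assume that requests do not depend on the unlearner's randomness. Section 5.2 discusses both points.

## 2 Background

We first fix notation, then define the task (Section 2.1) and review what is known about its cost (Section 2.2).

**Training Notation.** A *run* is a sequence $\omega=(y_1,\dots,y_T)$ in a standard Borel space. Its law $P$, which we call a *chain*, is given by one-step laws $P_t(\cdot\mid y_{<t})$. Training on a dataset $X$ defines a chain $P_X$. The checkpoint $\theta_t$ is a fixed function of $y_{\le t}$, and requests do not change the hyperparameters.

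Let $g_x(\theta)$ be the gradient of $x$, clipped to norm at most 1, and let $Z_t\sim N(0,I_d)$. We use two update rules.

- The *sum rule* is standard DP-SGD: $y_t=\sum_{x\in B_t}g_x(\theta_{t-1})+\sigma Z_t$, where $B_t$ contains each point independently with probability $q\in(0,1)$.
- The *full-batch mean rule* is $y_t=\bar g_X(\theta_{t-1})+\sigma Z_t$, where $\bar g_X=|X|^{-1}\sum_{x\in X}g_x$.

Stored runs include their mini-batches and noise. Whenever we compare chains $P$ and $Q$, we assume their one-step laws are mutually absolutely continuous, as they are for both rules. We write $r_t$ for the likelihood ratio $dQ/dP$ of the first $t$ steps.

### 2.1 Exact Unlearning

**Definition 2.1.** An unlearner receives datasets $X_0,X_1,\dots$ one at a time and publishes a run after each. It is *exact* if, for every fixed sequence and every $j$, the $j$-th published run has law $P_{X_j}$.

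We count every call to the training algorithm as one *training*, even if it resumes from a stored checkpoint. The work done on stored runs to decide whether to train is called *screening*.

**Definition 2.2.** For $P=P_X$ and $Q=P_{X'}$, the *per-instance privacy profiles* are
$$\delta_+(\epsilon)=\sup_S\{Q(S)-e^\epsilon P(S)\}=\mathbb E_P(r_T-e^\epsilon)_+,$$
$$\delta_-(\epsilon)=\sup_S\{P(S)-e^\epsilon Q(S)\}=\mathbb E_P(1-e^\epsilon r_T)_+.$$
The pair is $(\epsilon,\delta)$ per-instance DP if both are at most $\delta$.

We also use the squared Hellinger distance $H^2(P,Q)=\mathbb E_P(\sqrt{r_T}-1)^2$, which is at most $\mathrm{KL}(P\|Q)$.

### 2.2 Motivation for Going Beyond Total Variation

Ginart et al. [8] formalized exact deletion, and Bourtoule et al. [5] reduced its cost by sharding the learner. Ullah et al. [20] unlearn noisy SGD by coupling it one step at a time. For a $\rho$-TV-stable learner, this retrains with probability $O(\rho\sqrt T)$. Ullah and Arora [19] obtain relative cost $\tilde O(\rho)$ for prefix-sum methods, with excess population risk $\tilde O(n^{-1/2}+\sqrt d/(\rho n))$ for smooth convex losses. No improvement of the coupling can bring the retraining probability of a single stored run below total variation.

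Data-dependent sensitivity has since been used for unlearning by Sepahvand et al. [15], Benarroch et al. [3] and Heinzler et al. [10]. Their guarantees are approximate, and require a bound on the sensitivity or privacy loss. We seek an exact method that benefits from a small privacy loss without knowing it.

## 3 A Per-Instance Analysis of Exact Unlearning

Our method has two parts. The first turns a stored run into a weighted run for the new dataset, with a bounded weight. The second turns a few weighted runs into an exact sample.

### 3.1 Stopping the Likelihood Ratio Gives Bounded Weights

Call a random pair $(\omega,w)$ *weighted for $Q$* if $\mathbb E[wf(\omega)]=\mathbb E_Qf$ for all bounded measurable $f$. In particular, $\mathbb Ew=1$.

Fix $0<a<1<b$. We want to stop $r_t$ at $a$ or $b$, but one step can jump past either. To prevent this, we first reduce each step to a binary choice. A *pairing* for $(P_t,Q_t)$ is a randomized rule giving each outcome $y$ a partner $y'$, such that the unordered set $\{y,y'\}$ has the same law under $P_t$ and $Q_t$.

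Pairings always exist. Write $P_t,Q_t$ for the densities and let $\tau=\int(Q_t-P_t)_+$. If $Q_t(y)<P_t(y)$, draw $y'$ from $(Q_t-P_t)_+/\tau$. If $Q_t(y)>P_t(y)$, draw it from $(P_t-Q_t)_+/\tau$. Otherwise set $y'=y$. For $u$ of the first kind and $v$ of the second, the set $\{u,v\}$ has density $[P_t(u)Q_t(v)-P_t(v)Q_t(u)]/\tau$ under both laws.

For any pairing and any bounded function $h$ of the pair, $\mathbb E_{P_t}[h\cdot Q_t(y)/P_t(y)]=\mathbb E_{Q_t}h=\mathbb E_{P_t}h$. Hence
$$\mathbb E_P[r_t\mid y_{<t},\{y_t,y_t'\}]=r_{t-1}.\tag{1}$$

**The Transfer Procedure.** Given a stored run $\omega$, do the following for $t=1,\dots,T$. At the start of each iteration, $a<r_{t-1}<b$.

1. Draw a partner for $y_t$. Let $r^-\le r^+$ be the values of $r_t$ at the two members $y^-,y^+$ of the pair. If $r^-=r^+$, both equal $r_{t-1}$ by (1). In that case set $s_t=r_{t-1}$ and continue to the next $t$.
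2. Put $s^-=\max(a,r^-)$ and $s^+=\min(b,r^+)$. There is a unique law for $(s_t,r_t)\in\{s^-,s^+\}\times\{r^-,r^+\}$ that makes $r_{t-1},s_t,r_t$ a martingale. By (1), its $r_t$-marginal is the true one under $P$. Draw $s_t$ from its conditional law given the stored value of $r_t$.
3. If $a<s_t<b$, then $s_t\in\{r^-,r^+\}$, which forces $r_t=s_t$. Continue to the next $t$.
4. Otherwise *cut* the run. Redraw step $t$ as $y^\pm$ with probability $\mathbb P(r_t=r^\pm\mid s_t)\,r^\pm/s_t$, and train the remaining steps from $Q$. Return this run with weight $w=s_t$.

If no cut occurs, return $\omega$ with weight $w=r_T$.

**Lemma 3.1.** *If $\omega\sim P$, the output $(\omega',w)$ is weighted for $Q$. Moreover $w\in[a,b]$, a cut occurs exactly when $w\in\{a,b\}$, and every convex $\psi\ge0$ satisfies*
$$\mathbb E\psi(w)\le\mathbb E_P\psi(r_T).$$

*Proof.* The claims about the range of $w$ hold by construction. Extend $P$ and $Q$ to laws $\bar P$ and $\bar Q$ by attaching the partners and the $s_t$, using the same randomized rules under both. After a cut, attach no partner and set $s_t=r_{t-1}$. Then $d\bar Q/d\bar P=r_T$.

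At each step, reveal first the unordered pair and $s_t$, and then $y_t$. In this filtration $r_0,s_1,r_1,\dots,s_T,r_T$ is a $\bar P$-martingale. Stop when it first lies in $\{a,b\}$, or at the end, and let $\mathcal H$ be the information revealed by then. Optional stopping gives $w=\mathbb E_{\bar P}[r_T\mid\mathcal H]$. Jensen's inequality now gives the bound on $\mathbb E\psi(w)$.

By Bayes' rule, the procedure draws $\omega'$ from the conditional law of the run under $\bar Q$ given $\mathcal H$. Since $w$ is the density of $\bar Q$ with respect to $\bar P$ on $\mathcal H$,
$$\mathbb E[wf(\omega')]=\mathbb E_{\bar P}\big[w\,\mathbb E_{\bar Q}(f\mid\mathcal H)\big]=\mathbb E_Qf.\qquad\square$$

**Lemma 3.2.** *Let $(\omega_i,w_i)_{i\le N}$ be i.i.d. and weighted for $Q$, with $w_i\in[a,b]$. Suppose that*
$$\lambda:=\Big(\frac{b-1}{b-a}\Big)^{N-1}\le a.$$
*Using only the weights, one can choose an index $I$ such that $\mathbb Eh(\omega_I,w_I)=\mathbb E[w_1h(\omega_1,w_1)]$ for all bounded $h$. In particular, $\omega_I\sim Q$.*

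*Proof.* With probability $(1-a)/(1-\lambda)$, scan $i=1,\dots,N-1$, accepting $i$ with probability $(w_i-a)/(b-a)$, and return the first accepted index. If there is no scan or no acceptance, return $N$.

Since $\mathbb Ew_i=1$, a scan accepts nothing with probability $\lambda$. So an index is accepted with probability $1-a$. The accepted pair has density $(w-a)/(1-a)$ relative to the law of $(\omega_1,w_1)$. With the remaining probability $a$ we return the $N$-th pair, which is independent of that event. The total density is $(w-a)+a=w$. $\square$

Let $\varphi=(1+\sqrt5)/2$. The condition of Lemma 3.2 holds for $N=2$ and $[a,b]=[1/\varphi,\varphi]$.

### 3.2 The Privacy Profile Determines the Cost of One Request

**Theorem 3.3.** *Store independent runs from $P_X$ before the request is known. For every new dataset $X'$, the following hold.*

*(a) With two runs, there is an exact unlearner whose retraining probability is at most*
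$$\inf_{0\le\epsilon<\ln\varphi}\ \frac{\varphi+1}{\varphi-e^\epsilon}\,\max\{\delta_+(\epsilon),\delta_-(\epsilon)\}.$$

*(b) For $\epsilon\ge0$ and $0<\gamma\le1/2$, with $1+\lceil4e^\epsilon\ln(1/\gamma)\rceil$ runs, there is an exact unlearner whose retraining probability is at most $2\delta_+(\epsilon)+\gamma$.*

*(c) Any exact unlearner that stores $N$ runs, each with marginal law $P_X$ and not necessarily independent, publishes a new run with probability at least $\delta_+(\ln N)$.*

The unlearners in (a) and (b) are not given $\delta_\pm$. For a sense of scale, suppose $P_X$ and $P_{X'}$ are as distinguishable as $N(0,1)$ and $N(0.1,1)$. One stored run forces retraining with probability about $0.04$. With two runs, (a) at $\epsilon=0.45$ gives less than $10^{-5}$.

*Proof.* Apply Transfer to each run and select one by Lemma 3.2. The weights are known before any training resumes, so only the selected run needs to be completed. By Lemma 3.2, it was cut with probability $b\,\mathbb P(w=b)+a\,\mathbb P(w=a)$. Lemma 3.1, with $\psi(r)=(r-e^\epsilon)_+$ and $\psi(r)=(1-e^\epsilon r)_+$, gives
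$$(b-e^\epsilon)\,\mathbb P(w=b)\le\delta_+(\epsilon),\qquad(1-ae^\epsilon)\,\mathbb P(w=a)\le\delta_-(\epsilon).$$

For (a), take $b=1/a=\varphi$. For (b), take $b=2e^\epsilon$ and $a=\gamma$, and bound $\mathbb P(w=a)$ by 1. Here $(b-1)/(b-a)\le1-e^{-\epsilon}/4$, so Lemma 3.2 applies.

For (c), a union bound gives $P_{X'}(S)\le NP_X(S)+\mathbb P(\text{new run})$ for every event $S$. $\square$

**Applying to DP-SGD.** To delete $x$ under the sum rule, take the outcome of a step to be $(B_t\setminus\{x\},y_t)$. Let $e$ be $y_t$ minus the gradients of $B_t\setminus\{x\}$. Then $P_t/Q_t=\ell_x(e)$, where
$$\ell_x(e)=1-q+q\exp\!\Big(\frac{\langle g_x,e\rangle-\|g_x\|^2/2}{\sigma^2}\Big).\tag{2}$$
Reflection in the hyperplane bisecting $0$ and $g_x$ exchanges $N(0,\sigma^2I)$ and $N(g_x,\sigma^2I)$, so reflecting $e$ is a pairing. (If $g_x=0$, use the identity.) Screening a run therefore takes $T$ gradients of $x$ and $O(Td)$ arithmetic.

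In this implementation, $\delta_\pm$ are the profiles with the retained mini-batches visible. The per-instance bounds of [18] for the sum rule apply to them, since their proof conditions on those mini-batches. For the full-batch mean rule, the reflection exchanging the two means is a pairing for any set of deletions.

### 3.3 Streams Cost Their Quadratic Variation

Repeated transfers multiply the weights. We keep the product bounded by reaching each dataset through few transfers, indexed as in a Fenwick tree [7]. For $j\ge1$, let $2^{\nu(j)}$ be the largest power of two dividing $j$, and call $j^-=j-2^{\nu(j)}$ the *parent* of $j$.

**The Streaming Unlearner.** Fix $L\ge1$ and positive $\eta_0,\dots,\eta_{L-1}$ with sum at most $\ln\varphi$. Maintain two independent copies of the following construction.

- If $2^L$ divides $j$ (including $j=0$), *restart*: train a fresh run $\omega_j$ on $X_j$ and set $W_j=1$.
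- Otherwise, transfer $\omega_{j^-}$ from $P_{X_{j^-}}$ to $P_{X_j}$ with $[a,b]=[e^{-\eta_{\nu(j)}},e^{\eta_{\nu(j)}}]$. Call the result $(\omega_j,w)$ and set $W_j=W_{j^-}w$.

Publish one of the two copies by Lemma 3.2, with interval $[1/\varphi,\varphi]$. Only $j$ and its ancestors back to the last restart are needed later, so at most $2(L+1)$ runs are stored.

**Theorem 3.4.** *The streaming unlearner is exact. For $k<2^L$ requests and $\eta_\nu=(\ln\varphi)/L$, its expected number of trainings is at most*
$$2+71L^2\sum_{j=1}^kH^2(P_{X_{j^-}},P_{X_j})\ \le\ 2+71L^3\max_{0\le j_0<\dots<j_m\le k}\ \sum_{i=1}^mH^2(P_{X_{j_{i-1}}},P_{X_{j_i}}).$$

By comparison, an unlearner that keeps only its published run pays at least $\sum_j\mathrm{TV}(P_{X_{j-1}},P_{X_j})$. The gain is largest when successive requests move the distribution in different directions.

*Proof.* We show by induction that $(\omega_j,W_j)$ is weighted for $P_{X_j}$. This is clear at restarts. Otherwise, let $F(\omega)$ be the expectation of $wf(\omega')$ when Transfer receives $\omega$. Transfer uses fresh randomness, so the induction hypothesis and Lemma 3.1 give
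$$\mathbb E[W_jf(\omega_j)]=\mathbb E[W_{j^-}F(\omega_{j^-})]=\mathbb E_{P_{X_{j^-}}}F=\mathbb E_{P_{X_j}}f.$$
The transfers leading to $j$ have distinct levels $\nu$. Hence $W_j\in[1/\varphi,\varphi]$, and Lemma 3.2 gives exactness.

Let $c_j$ be the cut probability of transfer $j$ on an input with law $P_{X_{j^-}}$. Since $W_{j^-}\ge1/\varphi$, the actual law of $\omega_{j^-}$ is at most $\varphi P_{X_{j^-}}$. So for every $k$ and every choice of the $\eta_\nu$,
$$\mathbb E[\text{trainings}]\le2\big(1+\lfloor k/2^L\rfloor\big)+2\varphi\sum_jc_j.\tag{3}$$

Now let $\eta=(\ln\varphi)/L$. Lemma 3.1 with $\psi(r)=(\sqrt r-1)^2$ gives $c_j\le H^2(P_{X_{j^-}},P_{X_j})/(1-e^{-\eta/2})^2$. By concavity, $1-e^{-\eta/2}\ge(1-\varphi^{-1/2})/L$. The first bound follows because $2\varphi/(1-\varphi^{-1/2})^2<71$. The second follows because, at each of the $L$ levels, the intervals $[j^-,j]$ are disjoint. $\square$

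### 3.4 Random Requests Cost Their KL Divergence

We consider two request models. Under *random deletion*, each request removes a uniformly random remaining point. Under *reversible turnover*, a dataset has $n$ slots, each request changes at most one slot, and $(X_j)$ is a stationary reversible Markov chain on a finite set of datasets. For example, the slots may hold i.i.d. points, with each request replacing a random point by a fresh one. An empty slot is a point with zero gradient, so insertions and deletions are both allowed.

**Theorem 3.5.** *In each setting below, $k<2^L$ requests can be unlearned exactly with $2(L+1)$ stored runs and at most $2+568L^3k\kappa$ trainings in expectation.*

*(a) Any training algorithm under reversible turnover, with $\kappa=\mathbb E\,\mathrm{KL}(P_{X_0}\|P_{X_1})$.*

*(b) The sum rule under reversible turnover, with*
$$\kappa=q^2\sum_{t=1}^T\mathbb E\big[e^{\|g_x(\theta_{t-1})\|^2/\sigma^2}-1\big].$$
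*Here $x$ is the point removed by the first request ($g_x=0$ if none), and the checkpoints come from training on $X_0$.*

*(c) The full-batch mean rule under $k\le n/2$ random deletions from any dataset of size $n$, with $\kappa=\max_{j<k}\mathbb E\,\mathrm{KL}(P_{X_j}\|P_{X_{j+1}})$.*

*In (b) and (c), screening takes $O(LT)$ gradients and $O(LTd)$ arithmetic per request, amortized.*

The quantity $\kappa$ is an average over points and over training trajectories, and the unlearner does not know it. For Gaussians with equal covariance and KL divergence $\kappa\le1$, the total variation distance is $\Theta(\sqrt\kappa)$. Up to logarithms, the theorem thus squares the retraining rate of an ideal single-run coupling. In (b), the screening cost should be compared with the $qnT$ gradients of one training.

*Proof Sketch:* The squared distance across $l$ random requests grows like $l$ rather than $l^2$. In (c) this is a variance calculation, and in (a) it is a spectral inequality. In (b), the likelihood ratio across many requests involves exponentially large mixtures. We replace it by a product of the ratios (2) on a larger space, and show that the spectral inequality still holds there. The full proof is in Appendix A.1.

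## 4 The Quadratic Gain is Optimal over All Learners

Could a different learning algorithm do better? Consider convex 1-Lipschitz losses on the unit ball of $\mathbb R^d$. A learner maps an unordered dataset to a random point of the ball. Call it *$\alpha$-accurate* if its expected excess empirical risk is at most $\alpha$ on every dataset of size between $n/2$ and $n$.

**Theorem 4.1.** *Let $n$ be even and $n^{-1/2}\le\alpha\le1$. Consider $n/2$ random deletions from a dataset of size $n$, and put*
$$M=1+\frac{\min(d,n)}{\alpha^2n}.$$

*(a) For every such loss, there is an $\alpha$-accurate learner with an exact unlearner that uses $O(M)$ trainings in expectation, on every dataset.*

*(b) There is a linear loss for which every $\alpha$-accurate learner, with any exact unlearner, publishes $\Omega(M)$ distinct final models in expectation on some dataset.*

All constants are absolute. Part (b) allows unlimited memory and computation, and requires exactness only of the final model. For comparison, the guarantees of [19, 20] give about $\min(\sqrt d/\alpha,\,1/\alpha^2)$ retrainings for smooth losses, although theirs hold for every deletion order.

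*Proof Sketch:* For (a), we run the streaming unlearner with wider intervals at the few levels where cuts are likely, which removes the logarithms. For (b), an accurate model is correlated with the points that remain, and exactness makes it uncorrelated with those already deleted. The model therefore reveals the number of deletions to within $O(\alpha^2n^2/\min(d,n))$. So one model can serve only about that many requests. The full proofs are in Appendices A.2 and A.3.

## 5 Discussion

### 5.1 Related Sampling Methods

Drawing from one distribution using proposals from another is classical. Block and Polyanskiy [4] characterize how many proposals *approximate* rejection sampling needs in terms of $f$-divergences. Speculative decoding samples a chain exactly using several drafts [16] or verification of whole blocks [17], with the aim of accepting long prefixes. Our pairing is Hall's randomized two-point construction for Skorokhod embedding (see [14]), and reflection was used for unlearning in [20]. The enlarged space in Appendix A.1 follows annealed importance sampling [13], and Lemma A.1 adapts Ball's proof that Hilbert space has Markov type 2 [2]. The lower bound uses the correlation score of tracing attacks [6].

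To our knowledge, the new contributions are the exact use of spare runs at a cost set by the privacy profile, the quadratic variation bound for streams, and the optimal count in Theorem 4.1.

### 5.2 Limitations and Future Improvements

Definition 2.1 constrains each published run separately. For a single request this loses little, since everything except the published run can then be erased. For streams, the stored runs and the deleted records remain in private memory until the next restart. The main guarantees of [19, 20] also cover this memory, and [19] calls the output-only notion *weak* unlearning. We also make no claim about the joint law of several releases, which [12] studies for approximate unlearning, or about requests that adapt to published models [9].

The method is useful only when per-instance privacy loss is small, and Theorem 3.3(c) shows that reusing stored runs requires this. The stream bounds have large constants, and we have not run experiments. For general chains, screening may be intractable. Theorem 4.1 counts trainings and models, and does not determine the optimal number of gradient evaluations.

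## 6 Conclusion

A strong per-instance guarantee reduces the cost of unlearning even if it is never measured, and the unlearning can be exact. Storing spare runs replaces total variation by the privacy profile for one request, and by the KL divergence for random streams. It remains open whether the same savings are possible when the whole memory must be independent of the deleted data after every request.

## A Proofs

### A.1 Proof of Theorem 3.5

At most $k/2^\nu$ indices $j\le k$ have level $\nu$, so $\sum_j(j-j^-)\le kL$. By Theorem 3.4, it suffices to bound the expected squared Hellinger distance in a transfer across $l$ requests by $8l\kappa$. For (b) and (c), we also show that such a transfer screens with $O(lT)$ gradients and $O(lTd)$ arithmetic.

**Lemma A.1.** *Let $K$ be a stochastic matrix on a finite set and $\Pi$ a nonnegative vector. Define*
$$F_l(z_0,\dots,z_l)=\Pi(z_0)\prod_{u=1}^lK(z_{u-1},z_u),\qquad G_l(z_0,\dots,z_l)=F_l(z_l,\dots,z_0).$$
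*Then $\sum(\sqrt{F_l}-\sqrt{G_l})^2\le l\sum(\sqrt{F_1}-\sqrt{G_1})^2$.*

*Proof.* The matrix $A(z,z')=\sqrt{K(z,z')K(z',z)}$ is symmetric. Its eigenvalues lie in $[-1,1]$, because
$$|\langle f,Af\rangle|\le\tfrac12\sum_{z,z'}\big[f(z)^2K(z,z')+f(z')^2K(z',z)\big]=\|f\|^2.$$
The left side of the claim equals $2\langle\sqrt\Pi,(I-A^l)\sqrt\Pi\rangle$. Now use $1-\lambda^l\le l(1-\lambda)$ on $[-1,1]$. $\square$

Let $R$ be the transition matrix of the turnover process and $\pi$ its stationary law. By stationarity, we may take the $l$ requests to be $X_0\to\dots\to X_l$.

**Part (a).** Fix $\omega$, and apply Lemma A.1 with $K=R$ and $\Pi(X)=\pi(X)P_X(\omega)$, where $P_X(\omega)$ is a density. By reversibility,
$$F_l=\mathbb P(X_0,\dots,X_l)P_{X_0}(\omega),\qquad G_l=\mathbb P(X_0,\dots,X_l)P_{X_l}(\omega).$$
Integrating over $\omega$ gives $\mathbb EH^2(P_{X_0},P_{X_l})\le l\,\mathbb EH^2(P_{X_0},P_{X_1})\le l\kappa$.

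**Part (b).** Include the mini-batch indicators of all slots in the run.

*An enlarged pair of chains.* Suppose the request $X\to X'$ changes slot $i$ from $x$ to $x'$. Let $\Gamma_{X\to X'}$ be the kernel on runs that redraws the indicators of slot $i$ from their conditional law under $P_{X'}$, given all the $y_t$ and all other indicators. If $X=X'$, let it be the identity.

The $y_t$ determine the checkpoints, so this conditional law factorizes over steps. At each step the new indicator is 0 with probability $(1-q)/\ell_{x'}(e)$, where $e$ is $y_t$ minus the sampled gradients of the other slots.

Define two laws on tuples of runs $(\omega^0,\dots,\omega^l)$ that share the same $y_1,\dots,y_T$:
$$\tilde P=P_{X_0}(\omega^0)\prod_{u=1}^l\Gamma_{X_{u-1}\to X_u}(\omega^{u-1},\omega^u),$$
$$\tilde Q=P_{X_l}(\omega^l)\prod_{u=1}^l\Gamma_{X_u\to X_{u-1}}(\omega^u,\omega^{u-1}).$$
By the factorization, both are chains in $t$. For one request, the conditional laws of slot $i$ cancel in the ratio, leaving $\ell_{x'}(e)/\ell_x(e)$ at each step. Telescoping over the requests gives
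$$\tilde Q_t/\tilde P_t=\prod_u\ell_{x_u'}(e_u)/\ell_{x_u}(e_u).$$
Here request $u$ replaces $x_u$ by $x_u'$, $e_u$ is its residual in $\omega^u$, and requests that change nothing are omitted.

*The distance grows linearly.* Fix $y_1,\dots,y_T$. Apply Lemma A.1 to the finitely many states $z=(X,\omega)$ with these values, taking
$$\Pi(z)=\pi(X)P_X(\omega),\qquad K(z,z')=R(X,X')\Gamma_{X\to X'}(\omega,\omega').$$
By reversibility of $R$, we have $F_l=\mathbb P(X_0,\dots,X_l)\tilde P$ and $G_l=\mathbb P(X_0,\dots,X_l)\tilde Q$. Integrating over the $y_t$ shows that $\mathbb EH^2(\tilde P,\tilde Q)$ is at most $l$ times its value for one request.

For one request, the ratio does not involve the indicators of slot $i$. So that value is $\mathbb EH^2(P_X^\circ,P_{X'}^\circ)$, where $\circ$ means those indicators are hidden. Let $X^\emptyset$ be the dataset with slot $i$ emptied. The triangle inequality and the exchangeability of $(X,X')$ give
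$$\mathbb EH^2(P_X^\circ,P_{X'}^\circ)\le4\,\mathbb EH^2(P_X^\circ,P_{X^\emptyset}^\circ)\le4\,\mathbb E\,\mathrm{KL}(P_X^\circ\|P_{X^\emptyset}^\circ)\le4\kappa.$$
The last inequality is the chain rule, with each one-step KL divergence bounded by the $\chi^2$ divergence $q^2(e^{\|g_x\|^2/\sigma^2}-1)$.

*An efficient pairing.* Split each step in two. The first half draws the indicators of the slots untouched by these requests. It has the same law in both chains, so the identity is a pairing.

In the second half, attach an independent *probe* drawn from the other chain's one-step law. This gives chains $\hat P$ and $\hat Q$ with one-step laws $\tilde P_t\otimes\tilde Q_t$ and $\tilde Q_t\otimes\tilde P_t$, where only the first coordinate affects later steps. Swapping the two coordinates is a pairing.

Let $a_t=\int\sqrt{\tilde P_t\tilde Q_t}$, and let $G$ be the chain with one-step laws $\sqrt{\tilde P_t\tilde Q_t}/a_t$. Integrating out the probes and using Jensen's inequality,
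$$\int\sqrt{\hat P\hat Q}=\mathbb E_G\prod_ta_t^2\ \ge\ \Big(\mathbb E_G\prod_ta_t\Big)^2=\Big(\int\sqrt{\tilde P\tilde Q}\Big)^2.$$
Since $H^2(P,Q)=2-2\int\sqrt{PQ}$, it follows that $\mathbb EH^2(\hat P,\hat Q)\le2\,\mathbb EH^2(\tilde P,\tilde Q)\le8l\kappa$.

*The transfer.* Given the stored run $\omega^0$, draw $\omega^1,\dots,\omega^l$ and the probes. Apply Transfer from $\hat P$ to $\hat Q$, and keep only $\omega^l$ and the weight. If $\omega^0\sim P_{X_0}$, the enlarged input has law $\hat P$, so the output is weighted for $P_{X_l}$. The proof of Theorem 3.4 therefore applies with $H^2(\hat P,\hat Q)$ in place of $H^2(P_{X_0},P_{X_l})$.

After a cut, the continuation of $\omega^l$ is ordinary DP-SGD on $X_l$. Before a cut, the ratios and probes need only the stored run and the gradients of the at most $2l$ points in the requests. Successive residuals are updated in $O(d)$ time each.

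**Part (c).** Condition on the dataset $Y$ at the start of a transfer, and let $m=|Y|$. The deleted set $F$ is a uniform $l$-subset of $Y$, and
$$\bar g_{Y\setminus F}-\bar g_Y=-\frac1{m-l}\sum_{x\in F}(g_x-\bar g_Y).\tag{4}$$
At a fixed checkpoint, let $v=m^{-1}\sum_{x\in Y}\|g_x-\bar g_Y\|^2$. The variance formula for sampling without replacement shows that (4) has expected squared norm $lv/((m-l)(m-1))$. Since $m-l\ge n/2$, this is at most $2l$ times its value at $l=1$. Also,
$$\mathrm{KL}(P_Y\|P_{Y\setminus F})=\frac1{2\sigma^2}\sum_t\mathbb E_{P_Y}\big\|(\bar g_{Y\setminus F}-\bar g_Y)(\theta_{t-1})\big\|^2,$$
and $P_Y$ does not depend on $F$. So the expected divergence is at most $2l\kappa$. By (4), screening needs only the gradients of $F$. $\square$

### A.2 Proof of Theorem 4.1(a)

We first remove the logarithms from Theorem 3.5(c), in terms of a worst-case parameter.

**Lemma A.2.** *For the full-batch mean rule, let $\mu^2=T/(\sigma n)^2$. Then $k\le n/2$ random deletions can be unlearned exactly with $O(1+k\mu^2)$ trainings in expectation.*

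*Proof.* If $\mu^2>1/2$, retrain after every request. Otherwise choose $L\ge1$ with $1/2<2^L\mu^2\le1$. At level $\nu$, write $u=L-\nu\ge1$ and set $\eta_\nu=\ln\varphi/(u(u+1))$. These sum to at most $\ln\varphi$.

Consider a transfer from $P=P_Y$ to $Q=P_{Y\setminus F}$, with $|F|=l=2^\nu$. Put
$$\Delta_t=(\bar g_{Y\setminus F}-\bar g_Y)(\theta_{t-1})/\sigma,\qquad V_t=\sum_{i\le t}\|\Delta_i\|^2.$$

*The energy $V_T$ is usually small.* A sum $S$ of $l$ i.i.d. centered vectors of norm at most 2 satisfies $\mathbb E\|S\|^4\le48l^2$, by expanding the fourth power. The same holds without replacement. Indeed, convex functions of a scalar sum have no larger expectation without replacement than with it [11, Theorem 4], and $3\|S\|^4=\mathbb E_Z\langle Z,S\rangle^4$ for a standard Gaussian $Z$.

A run from $P$ is independent of $F$. So (4) and Cauchy–Schwarz give $\mathbb EV_T^2\le768(l\mu^2)^2\le768\cdot4^{-u}$. With $v=2^{-u/4}$, Markov's inequality gives
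$$\mathbb P(V_T>v)\le768\cdot2^{-3u/2}.$$

*Small energy rarely causes a cut.* Note that $V_t$ is determined before step $t$. Let $Q'$ use $Q_t$ when $V_t\le v$, and $P_t$ otherwise. On runs with $V_T\le v$, the transfers to $Q$ and to $Q'$ cut with the same probability.

The ratio $r'=dQ'/dP$ is a Gaussian exponential martingale with total energy at most $v$. Hence $\mathbb E_P(r')^{\pm\lambda}\le e^{\lambda^2v}$ for $\lambda\ge1$. Apply Lemma 3.1 with $\lambda=v^{-1/2}$ and
$$\psi(r)=(e^{-\eta_\nu}r)^\lambda+(e^{\eta_\nu}r)^{-\lambda},$$
which is convex and at least 1 at both ends of the interval. Together with the previous bound, this gives
$$\mathbb Ec_j\le768\cdot2^{-3u/2}+2e\exp\!\Big(-\frac{2^{u/8}\ln\varphi}{u(u+1)}\Big)=O(2^{-3u/2}).$$

At most $k2^{u-L}$ transfers have this level. By (3), the total is $O(1+k2^{-L}\sum_{u\ge0}2^{-u/2})=O(1+k\mu^2)$. $\square$

If $d\le n$, use the full-batch mean rule with $\sigma=d^{-1/2}$ and $T=\lceil2/\alpha^2\rceil$. Start at the origin, take projected subgradient steps of size $(2T)^{-1/2}$, and average the iterates. Since $\mathbb E\|y_t\|^2\le2$, the standard bound gives excess risk at most $\sqrt{2/T}\le\alpha$. Here $\mu^2=O(d/(\alpha n)^2)$, so Lemma A.2 gives $O(M)$ trainings.

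If $d>n$, use subsampling as in [20]. Run projected SGD on $m=\lceil\alpha^{-2}\rceil$ points drawn with replacement, which has excess risk at most $m^{-1/2}$. Retrain with a fresh sample exactly when a sampled point is deleted. Conditional on avoiding the deleted point, the sample is i.i.d. uniform on the remaining data, so this is exact. Each request retrains with probability at most $2m/n$, for a total of at most $1+m=O(M)$. $\square$

### A.3 Proof of Theorem 4.1(b)

Let $D=\min(d,n)$ and $s=10^4\alpha$, so that $ns^2\ge1$. At least one model is always published, so we may assume $D\ge C_1ns^2$ for a large absolute constant $C_1$. In particular, $s\le1$ and $d\ge C_1$.

**The instance.** Let $\hat x=3x/\max(3,\|x\|)$, and use the loss $-\langle\theta,\hat x\rangle/3$. Draw independent $\zeta\sim N(0,s^2I/d)$ and $\xi_1,\dots,\xi_n\sim N(0,I/d)$, and set $x_i=\zeta+\xi_i$. Delete the points in index order, which is a uniformly random order of the dataset.

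Fix $j\le n/2$ and let $m=n-j$. Let $\theta$ be the model published for $X_j=\{x_{j+1},\dots,x_n\}$. By exactness, the conditional law of $\theta$ given $\zeta,\xi_1,\dots,\xi_n$ depends only on the set $X_j$. Call $\langle\theta,\xi_i\rangle$ the *score* of point $i$.

**Accuracy aligns $\theta$ with the mean.** The function $x-\hat x$ is odd, so it has mean zero. Since $\mathbb E\|x_1\|<3$, the Gaussian Poincaré inequality gives
$$\mathbb E\|x_1-\hat x_1\|^2=\mathbb E(\|x_1\|-3)_+^2\le\mathrm{Var}\|x_1\|\le2/d.$$
Distinct points have coordinatewise correlation $s^2/(1+s^2)$. The Hermite expansion therefore gives $\mathbb E\langle x_1-\hat x_1,x_2-\hat x_2\rangle\le2s^2/d$.

Let $\bar x$ be the mean of $X_j$. By these two bounds, clipping changes it by at most $(1/m+s^2)\cdot2/d\le6s^2/d$ in expected squared norm. Accuracy then implies
$$\mathbb E\big[\|\bar x\|-\langle\theta,\bar x\rangle\big]\le3\alpha+2s\sqrt{6/d}\le s/2000.$$
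The integrand is nonnegative, so it is at most $s/20$ with probability at least $0.99$. Also $\bar x\sim N(0,(s^2+1/m)I/d)$, so $\|\bar x\|\ge0.9s$ with probability at least $0.99$. Thus $\langle\theta,\bar x\rangle\ge s/2$ with probability at least $0.98$.

**The remaining points have a positive mean score.** Given $X_j$ and $\theta$, the vector $\bar x-\zeta$ is Gaussian, with mean $\bar x/(1+ms^2)$ and covariance at most $I/(md)$. Put $\gamma=1/(16ns)$. With probability at least $0.97$,
$$\frac1m\sum_{i>j}\langle\theta,\xi_i\rangle=\langle\theta,\bar x-\zeta\rangle\ge\frac1{4ns}-\frac3{\sqrt{md}}\ge2\gamma.\tag{5}$$
The matrix with rows $\xi_1,\dots,\xi_n$ has expected operator norm at most $1+\sqrt{n/d}$ [21, Theorem 7.3.1]. So for an absolute constant $C_2\ge1$, with probability at least $0.99$,
$$\frac1m\sum_{i>j}\langle\theta,\xi_i\rangle^2\le C_2/D.\tag{6}$$

**The model reveals $j$.** For any vector $\vartheta$, define
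$$S_i(\vartheta)=\sum_{h\le i}\big(\langle\vartheta,\xi_h\rangle-\gamma\big),\qquad0\le i\le n,$$
and let $J(\vartheta)$ be the smallest minimizing index. The function $J$ does not depend on $j$. Let $l=\lceil10C_2/(D\gamma^2)\rceil$, which is $O(\alpha^2n^2/D)$.

Condition on $\zeta$, $X_j$ and $\theta$, and suppose (5) and (6) hold. The remaining points are still in uniformly random order. So the averages of the scores of points $j+1,\dots,j+h$ form a reverse martingale in $h$. Its mean is at least $2\gamma$, and its variance at $h=l$ is at most $C_2/(Dl)$. By Doob's inequality, all these averages with $h\ge l$ exceed $\gamma$, except with probability $0.1$. In that case $S_{j+h}(\theta)>S_j(\theta)$ for all $l\le h\le m$.

The deleted vectors $\xi_1,\dots,\xi_j$ are independent of $\theta$. Given $\theta$, their scores are i.i.d. and centered, with variance at most $1/d$. By the same inequality, the averages over points $j-h+1,\dots,j$ are below $\gamma$ for all $l\le h\le j$, except with probability $0.1$. In that case $S_{j-h}(\theta)>S_j(\theta)$ for all such $h$. Combining the failure probabilities gives
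$$\mathbb P\big(|J(\theta)-j|<l\big)\ge1/2.$$

**Counting.** In expectation, this event holds for at least $n/4$ indices $j$. Any one model $\vartheta$ satisfies $|J(\vartheta)-j|<l$ for fewer than $2l$ indices. So the expected number of distinct published models is at least $n/(8l)=\Omega(D/(\alpha^2n))$. Averaging over the random dataset gives a fixed dataset with the same bound. $\square$
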